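\documentclass{llncs}
\usepackage{times,a4wide,amsmath,amssymb,latexsym,theorem}

\newtheorem{te}{Theorem}
\newtheorem{pr}[te]{Proposition}
\newtheorem{lm}[te]{Lemma}
{\theorembodyfont{\upshape}
\newtheorem{df}[te]{Definition}
\newtheorem{ex}[te]{Example}}

\newcommand{\snot}{\mathit{not}\;}
\newcommand{\at}[1]{\mathsf{x}_{#1}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The Price of Always Selecting a Preferred Answer Set\\ in Sparse Random Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A logic program with preferences on rules may have answer sets, but none that respects all its preferences. A semantics which always selects an answer set must sometimes overrule rules in favour of less preferred rules that are in direct conflict with them. We ask how many rules have to be overruled.

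The question is answered for sparse random programs with one rule for each atom, only default negations in the bodies, and a total order independent of the bodies. Direct conflicts have a fixed density $\lambda>0$ and one-way attacks a fixed density $\mu>0$.

Given that an answer set exists, the least number of overruled rules stays bounded in probability as the program grows, unless $(\lambda+\mu)^{\mu}=\mu^{\lambda+\mu}$. On that curve it is unbounded, but sublinear. For fixed $\lambda$ and large $\mu$, the number is exactly one with probability close to one.

Under the prescriptive reading of preferences, with probability tending to one, every answer set of the same programs violates the preferences at linearly many rules.
\end{abstract}

\section{Introduction}

Preferences on the rules of a logic program are meant to choose among its {\em answer sets}. Under the established semantics \cite{be,dst,sw} they may eliminate all of them.

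\v{S}efr\'anek and \v{S}imko \cite{ss} require that this never happens. Their {\em Principle III} says that a program with an answer set has a preferred answer set. They attribute its failure to the {\em prescriptive} approach \cite{class}, which reads preferences as an order of rule application, and they advocate a {\em descriptive} approach instead. They also observe that Principle III has a cost: their semantics selects some unintuitive answer sets in order to keep it. \v{S}imko's later descriptive semantics \cite{si} take the opposite decision. A rule is never defeated by a less preferred conflicting rule, and Principle III is given up.

Small examples show that the two requirements are incompatible. They do not show how much of one has to be sacrificed to the other in a large program. We call the least number of rules that an answer set has to overrule the {\em price} of the program.

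Our goal is:
\begin{itemize}
\item to determine the price of a typical large program,
\item to find out whether the descriptive approach makes Principle III cheaper than the prescriptive one.
\end{itemize}

We consider programs with $n$ atoms, one rule for each atom, and only default negations in the bodies. They correspond to argumentation frameworks \cite{du} without self-attacks. The rules are totally ordered. Two rules attack each other with probability $\lambda/n$, and each one-way attack has probability $\mu/n$, where $\lambda,\mu>0$ are fixed.

The contributions, all for this model, are as follows. Given that an answer set exists, the price is {\em bounded in probability}, except on the curve $(\lambda+\mu)^\mu=\mu^{\lambda+\mu}$. So a program with linearly many conflicts needs only a bounded number of exceptions. On the curve, which passes through $\lambda=\mu=2$, the price is unbounded, but $o(n)$. The prescriptive price is {\em linear} for all $\lambda,\mu$ (Theorem \ref{main}). For fixed $\lambda$ and large $\mu$ the price is {\em exactly one} with probability close to one (Theorem \ref{one}). Such a program has no preferred answer set according to \cite{be,dst,sw,si}, although one exception is enough under the descriptive reading. Finally, the least price is attained, with probability tending to one, by a selection that satisfies the principles accepted in \cite{ss} (Theorem \ref{princ}).

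The closest earlier results concern programs without preferences. Wang, Wen and Mu \cite{wwm} proved that a sparse random negative two-literal program has a bounded expected number of answer sets, and computed its limit. Existence in dense models is studied in \cite{fv,to} and by Gao \cite{gao}, whose model also has a separate parameter for mutual attacks. We know of no earlier analysis of preferred answer sets of random programs.

The method is inspired by the small subgraph conditioning of Robinson and Wormald \cite{rw,ja}. We resolve every conflict according to the preferences and show that, off the curve, short odd cycles are the only serious obstacle. An obstructing cycle either excludes all answer sets, or it can be repaired by reversing finitely many conflicts near it. On one side of the curve nothing more is needed. On the other side a global obstacle may remain, and one further reversal removes it. Our tree recursions are ranked versions of those for games on random trees \cite{hm}, and the use of two copies of a recursion follows \cite{ab}.

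\section{Preliminaries}

In this paper a {\em program} $P$ has atoms $\at1,\dots,\at n$ and rules $r_1,\dots,r_n$ of the form
\[ r_i:\qquad \at i\leftarrow \snot\at{j_1},\dots,\snot\at{j_k}\qquad (k\ge0,\ j_1,\dots,j_k\ne i). \]
The rule $r_i$ is {\em more preferred} than $r_j$ iff $i<j$. We identify $r_i$ and $\at i$ with $i$.

It is said that $j$ {\em attacks} $i$ iff $\snot\at j$ occurs in $r_i$. Two rules that attack each other are {\em opponents} and form a {\em conflict}. All other attacks are {\em one-way}. For a set $S$ of rules, $P-S$ is obtained by deleting these rules and the default negations of their heads.

A {\em kernel} of a digraph is a set $A$ of vertices such that, for every vertex $v$, we have $v\in A$ iff no arc leads from $A$ to $v$. The {\em answer sets} of $P$ are exactly the kernels of its attack relation \cite{dt}. A program is {\em coherent} iff it has an answer set. We use Richardson's theorem \cite{ri}: a finite digraph without odd directed cycles has a kernel.

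In a digraph, no vertex is accepted or rejected at stage 0. A vertex is {\em accepted} at stage $R+1$ iff all its attackers are rejected at stage $R$. It is {\em rejected} at stage $R+1$ iff some attacker is accepted at stage $R$. The two sets are disjoint and grow with $R$. Every kernel contains the accepted vertices and avoids the rejected ones. Conversely, the accepted vertices together with a kernel of the undecided part form a kernel.

``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. Integrals without limits are over $[0,1]$.

\section{Overruled Rules}

\begin{df}[Price]
An answer set $A$ {\em overrules} a rule $i\notin A$ iff every attacker of $i$ in $A$ is a less preferred opponent of $i$. The {\em price} $V(P)$ is the least number of rules overruled by an answer set of $P$.

The {\em prescriptive price} $V_{\rm pre}(P)$ is defined in the same way, but it counts each $i\notin A$ whose attackers in $A$ are all less preferred. Both prices are $\infty$ if $P$ is not coherent. $\Box$
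\end{df}

The preferred answer sets of \v{S}imko's semantics for direct conflicts \cite{si} are those that overrule no rule. His two semantics for general conflicts select subsets of them. A preferred answer set of Brewka and Eiter exists iff $V_{\rm pre}(P)=0$ \cite[Proposition 5.1]{be}, and the other prescriptive semantics in \cite{dst,sw} select subsets of theirs. Since $V\le V_{\rm pre}$, all these semantics select nothing if $V(P)>0$.

\begin{df}[Resolution]
A {\em resolution} of $P$ is a digraph consisting of all one-way attacks and one arc of each conflict. The {\em canonical} resolution keeps the arc that leaves the more preferred opponent. $\Box$
\end{df}

\begin{pr}\label{rev}
$V(P)$ is the least number of conflicts that must be reversed in the canonical resolution in order to obtain a digraph with a kernel.
\end{pr}
\begin{proof}
A resolution has the same adjacent pairs as the attack relation and only a subset of its arcs. So its kernels are answer sets. Each rule overruled by such a kernel is entered by a reversed arc. Conversely, an answer set becomes a kernel if one suitable conflict is reversed for each rule that it overrules. $\Box$
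\end{proof}

\begin{ex}\label{run}
The following program is our running example.
\[ r_1:\ \at1\leftarrow\snot\at2,\snot\at3\qquad r_2:\ \at2\leftarrow\snot\at1\qquad r_3:\ \at3\leftarrow\snot\at2 \]
Its only conflict is $\{1,2\}$. The canonical resolution is the cycle $1\to2\to3\to1$, which has no kernel. The only answer set $\{\at2\}$ overrules $r_1$, so the price is 1. Disjoint copies give coherent programs of price $n/3$. $\Box$
\end{ex}

\begin{df}[Random program]
Fix $\lambda,\mu>0$. In the program $P_n$, independently for each pair $i<j$, the pair is a conflict with probability $\lambda/n$, a one-way attack of $i$ on $j$ with probability $\mu/n$, and a one-way attack of $j$ on $i$ with probability $\mu/n$. Otherwise it carries no attack. $\Box$
\end{df}

We need slightly more than the canonical resolution. Fix $0\le\eta<\lambda/2$, and let $D$ be the resolution of $P_n$ in which each conflict is reversed independently with probability $\eta/\lambda$. The main case is $\eta=0$. Put
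\[ a=\lambda+\mu-\eta,\qquad b=\mu+\eta,\qquad \ell=a-b>0 . \]
Let $D^*$ be the digraph with independent arcs in which $i\to j$ has probability $\alpha=a/(n-b)$ if $i<j$, and $\beta=b/(n-a)$ if $i>j$. Then $D$ is distributed as $D^*$ conditioned on having no 2-cycle. The probability of this condition tends to $e^{-ab/2}$.

Let $s>0$ be the unique solution of $e^{as}-e^{bs}=\ell$, and put
\[ z_0=\frac{\ln(a/b)}{\ell}<\frac1b,\qquad h(z)=\frac{e^{-bz}-e^{-az}}{\ell},\qquad \Delta(z)=\frac{ae^{bz}-be^{az}}{\ell}. \]
The function $h$ increases on $[0,z_0]$ and decreases afterwards. Let $\tau\in(0,z_0]$ satisfy $h(\tau)=h(s)$. Thus $\tau=s$ if $s\le z_0$, and $\tau<z_0$ if $s\ne z_0$. Since $e^{az_0}-e^{bz_0}=\ell e^{bz_0}/b$, the cases $s<z_0$, $s=z_0$, $s>z_0$ are the cases $a^b>b^a$, $a^b=b^a$, $a^b<b^a$, respectively.

\section{Attack Trees and Cycles}

A cycle as in Example \ref{run} is harmless if one of its rules is defeated from outside. Hence, we have to understand the attackers of a rule, their attackers, and so on.

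The {\em rank} of rule $i$ is $i/n$. Put $\kappa(y,x)=a$ if $y<x$ and $\kappa(y,x)=b$ otherwise, and
\[ (Tf)(x)=\int\kappa(y,x)f(y)\,dy=b\int f+\ell\int_0^xf,\qquad p(x)=\frac1{e^{bs}+\ell x}. \]
Direct integration gives $\int p=s$, $\int p^2=h(s)$ and $p=e^{-Tp}$.

\begin{df}[Attack tree]
The {\em attack tree} has a root of a given rank. The children of each vertex are a Poisson($\mu$) number of one-way attackers and a Poisson($\lambda$) number of opponents, with uniform ranks in $[0,1]$. All choices are independent, and conflicts are resolved as in $D$.

For a vertex $v$ of rank $x$ put $q_0(v)=p(x)$ and $q_{R+1}(v)=\prod_w(1-q_R(w))$, where $w$ runs over the children that attack $v$ in the resolution. $\Box$
\end{df}

The ranks of these children form a Poisson process of intensity $\kappa(y,x)\,dy$. Properties of a vertex always refer to its own subtree. If $v$ is accepted at stage $R$, then $q_R(v)=1$, and if it is rejected at stage $R$, then $q_R(v)=0$.

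\begin{lm}\label{tree}
Let the root have rank $x$, and let $t_R(x)=\EE q_R^2$ at the root.
\begin{enumerate}
\item[(a)] $\EE q_R=p(x)$, and $q_R$ converges almost surely to a limit $q$. The numbers $\tau_R=\int t_R$ increase to $\tau$.
\item[(b)] If $s\le z_0$, the root is almost surely accepted or rejected, and it is accepted with probability $p(x)$.
\end{enumerate}
\end{lm}
\begin{proof}
(a) The value $q_R$ is affine in each value at depth $R$, and $p=e^{-Tp}$. So $q_R$ is a bounded martingale. The Poisson product formula gives $t_0=p^2$ and $t_{R+1}=e^{-T(2p-t_R)}=p^2e^{Tt_R}$. Hence $t_R$ increases to a solution $t$ of $t=p^2e^{Tt}$. With $u=\int t$, this equation is equivalent to
\[ 1-\exp\Big(-\ell\int_0^xt\Big)=\ell e^{bu}\int_0^xp^2\qquad(0\le x\le1). \]
At $x=1$ we get $h(u)=h(s)$. Conversely, the formula with $u=\tau$ defines a solution $t^*\ge p^2$ with integral $\tau$. By induction $t_R\le t^*$. Thus $u\le\tau$, and so $u=\tau$.

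(b) Let $f(x)\le g(x)$ be the probabilities that the root is accepted and that it is not rejected. Then $f=e^{-Tg}$ and $g=e^{-Tf}$, so $f'=-\ell fg=g'$. Hence $g-f$ is a constant $2\delta$. Write $\int f=u-\delta$ and $\int g=u+\delta$. Evaluation at $x=0$ and $x=1$ gives $\delta=e^{-bu}\sinh(b\delta)=e^{-au}\sinh(a\delta)$. If $\delta>0$, then
\[ \frac{\ln b}b+\frac1b\ln\frac{\sinh b\delta}{b\delta}=u=\frac{\ln a}a+\frac1a\ln\frac{\sinh a\delta}{a\delta}. \]
The function $\ln(\sinh y/y)$ is strictly convex and vanishes at 0. So the second term is larger on the right. This gives $a^b<b^a$, contrary to $s\le z_0$. Therefore $f=g=\EE q=p$. $\Box$
\end{proof}

Some rules are decided whatever the preferences are.

\begin{df}[Forced vertices]
The {\em forced} vertices are defined inductively. A vertex is {\em forced in} if all its children, of both kinds, are forced out. It is {\em forced out} if one of its one-way attackers is forced in. Let $\iota$ be the probability that the root is forced in. $\Box$
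\end{df}

The next lemma says that a root which is not forced in can be put in doubt at a finite price.

\begin{lm}\label{repair}
We have $\mu\iota<1$. Almost surely, if the root is not forced in, then finitely many conflicts of the tree can be reversed so that $q<1$ at the root.
\end{lm}
\begin{proof}
Almost surely $q$ exists at all vertices. By the recursion it then also exists after any finite set of reversals, and $q(v)=\prod_w(1-q(w))$. Call $v$ {\em stuck in} if $q(v)=1$ after every such set, and {\em stuck out} if $q(v)=0$ after every such set.

A vertex $v$ is stuck in iff all its children are stuck out. Indeed, a child that is not stuck out can be given $q>0$ and made to attack $v$. A vertex $v$ is stuck out iff some one-way attacker is stuck in. Indeed, otherwise we give $q<1$ to all one-way attackers and direct all conflicts away from $v$. So forced vertices are stuck, and it is enough to show that the probability $\iota'$ of being stuck in equals $\iota$.

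The children have independent uniform ranks. Hence both $\iota$ and $\iota'$ solve $y=\exp(-(\lambda+\mu)e^{-\mu y})$. So $\mu\iota$ and $\mu\iota'$ are zeros of
\[ \phi(u)=\ln u+(\lambda+\mu)e^{-u}-\ln\mu . \]
Since $\PP(q=1)\le\EE q^2$, Lemma \ref{tree} gives $\iota\le\iota'\le\tau<1/b\le1/\mu$. Both zeros therefore lie in $(0,1)$.

On this interval $u\phi'(u)=1-(\lambda+\mu)ue^{-u}$ decreases, so $\phi$ increases and then possibly decreases. Moreover $\phi(0+)=-\infty$, and $\phi(1)>0$ because $\ln\mu\le\mu/e$. Thus there is only one zero in $(0,1)$. $\Box$
\end{proof}

We proceed to cycles. For $k\ge2$ let $c_k=\int\kappa(x_1,x_2)\cdots\kappa(x_k,x_1)\,dx_1\cdots dx_k$. The integrand depends only on the order of the points. So inserting the factor $\prod_if(x_i)$, where $f\ge0$, multiplies the integral by $(\int f)^k$.

\begin{lm}\label{euler}
For $|z|<z_0$ we have $\sum_{k\ge2}c_kz^k/k=-\ln\Delta(z)$. Consequently,
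\[ \Lambda(z):=\sum_{k\ge3,\ k\ {\rm odd}}\frac{c_kz^k}k=\frac12\ln\frac{\Delta(-z)}{\Delta(z)},\qquad\mbox{and}\quad\Lambda(z_0)=\infty . \]
\end{lm}
\begin{proof}
Let $E_j$ be the sum of $a^{\rm ascents}b^{\rm descents}$ over the permutations of $j$ points. Cutting a cycle at its largest point gives $c_k=abE_{k-1}/(k-1)!$. Euler's formula \cite[Section 1.4]{st} states that $\sum_{j\ge1}E_jz^j/j!=(e^{az}-e^{bz})/(ae^{bz}-be^{az})$. Hence $\sum_kc_kz^{k-1}=-\Delta'(z)/\Delta(z)$. Finally, $\Delta(0)=1$, and $z_0$ is the only complex zero of $\Delta$ with $|z|\le z_0$. $\Box$
\end{proof}

We use the standard {\em Poisson limit} for short cycles, which follows from the method of moments \cite{jlr,bjr}. Fix $L$ and $R$. W.h.p.\ no subgraph of bounded size has more edges than vertices. So the undirected cycles of length at most $L$ are far apart, and their neighbourhoods consist of disjoint trees. The directed cycles of $D$ of lengths $3\le k\le L$, with their ranks and their attack trees up to depth $R$, converge in distribution to a Poisson process. Its intensity is $k^{-1}\kappa(x_1,x_2)\cdots\kappa(x_k,x_1)$, of which $\mu^k/k$ belongs to cycles of one-way attacks. Each vertex of a cycle is the root of an independent attack tree, which does not include the edges of the cycle. The same holds in $D^*$ for $2\le k\le L$, if we record only ranks and arcs directed towards the roots.

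\begin{df}[Weights]
For a directed cycle $\Gamma$ of length $k$ put $Z_R(\Gamma)=1+(-1)^k\prod_{v\in\Gamma}q_R(v)$. Here $q_R(v)$ is computed by the recursion above, omitting the predecessor of $v$ on $\Gamma$. The {\em weight} of a digraph is
\[ W_{L,R}=\prod_{k=2}^L\Big(e^{-c_k(-s)^k/k}\prod_{|\Gamma|=k}Z_R(\Gamma)\Big).\qquad\Box \]
\end{df}

\begin{ex}
No rule of the cycle in Example \ref{run} has an outside attacker. So $q_R=1$ on the cycle for $R\ge1$, and the weight is 0 for $L\ge3$. After the conflict is reversed, there is no directed cycle and the weight is positive. $\Box$
\end{ex}

In the Poisson limit the factors of $W_{L,R}$ for different $k$ are independent. By Lemma \ref{tree} and the Poisson product formula,
\begin{equation}\label{wm}
\mbox{the $k$th factor has mean 1 and second moment }\exp(c_k\tau_R^k/k).
\end{equation}

\section{Kernels}

We show in this section that, for $s\ne z_0$, a weight bounded away from zero almost guarantees a kernel, possibly after a few random vertices are deleted.

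Fix $d\ge0$. Let $S,S',S_1,S_2,\dots$ be independent random sets, each containing every vertex independently with probability $d/n$. Let $X_S$ be the number of kernels of $D^*-S$. A set $A$ is such a kernel iff it satisfies, at every vertex $v$, the {\em kernel condition}: $v\in A$ iff $v\notin S$ and $v$ has no attacker in $A$. For a fixed $A$, the conditions at different vertices are independent.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $d$, and $n$ is large in terms of $d$.

\begin{lm}\label{mom}
Let $s>z_0$ and $\nu=1/\Delta(-s)$.
\begin{enumerate}
\item[(a)] Let $I,B$ be disjoint sets of bounded size, and $\sigma\subseteq I\cup B$. The expected number of sets $A$ with $A\cap(I\cup B)=\sigma$ that satisfy the kernel condition outside $I$ is, uniformly,
\[ \nu\prod_{w\in B\cap\sigma}p(w/n)\prod_{w\in B\setminus\sigma}(1-p(w/n))+o(1). \]
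In particular, $\EE X_S\to\nu$.
\item[(b)] $\EE X_S^2=O(1)$ and $\limsup_n\EE X_SX_{S'}\le\nu^2/\Delta(\tau)+Ce^{-cd}$.
\end{enumerate}
\end{lm}
\begin{proof}
We begin with (b). Put $d'=d$ when $X_SX_{S'}$ is considered, and $d'=0$ for $X_S^2$.

{\bf Step 1: a sequential process.} A pair of sets $A,A'$ has {\em type} $m=(m_1,m_2,m_3)=(|A|,|A'|,|A\cap A'|)$. For any triple write $\bar m=m_1+m_2-m_3$. Fix a type $m$. Independently for each vertex, mark it as available in run 1, in run 2, and in both runs, with the probabilities
\[ \omega_i=(1-\tfrac dn)(1-\beta)^{m_i}\quad(i=1,2),\qquad\omega_3=(1-\tfrac dn)(1-\tfrac{d'}n)(1-\beta)^{\bar m}. \]
Let $\rho=(1-\alpha)/(1-\beta)=1-\ell/n+O(n^{-2})$. Let $H$ be an independent undirected random graph with edge probability $1-\rho$. Scan the vertices $1,\dots,n$. Each run takes a vertex iff it is available in that run and none of its $H$-neighbours has been taken by that run.

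Let $N(v)=(N_1,N_2,N_3)$ count the vertices up to $v$ taken by run 1, by run 2, and by both. Given the sets taken so far, the next vertex is taken by run 1, by run 2, and by both with the probabilities
\begin{equation}\label{tr}
\omega_1\rho^{N_1},\qquad\omega_2\rho^{N_2},\qquad\omega_3\rho^{\bar N}.
\end{equation}

For comparison, add to $D^*$ a loop at each vertex with probability $\beta$. Fix $A,A'$ of type $m$, and let $N$ count their elements before $v$. Then (\ref{tr}) gives the probabilities that $v$ is undeleted and unattacked with respect to $A$, to $A'$, and to both. So $A,A'$ are kernels of the digraphs with loops with the same probability with which the runs output $A,A'$. The loops only add the requirement that $A\cup A'$ carries no loop. Hence the second moment under consideration equals
\begin{equation}\label{sum}
\sum_m(1-\beta)^{-\bar m}\,\PP_m(N(n)=m).
\end{equation}

{\bf Step 2: concentration.} Put $z=m/n$ and $F_z(J)=(e^{-bz_1-\ell J_1},e^{-bz_2-\ell J_2},e^{-b\bar z-\ell\bar J})$. Let $J_z$ solve $J'=F_z(J)$ with $J(0)=0$, and put $\psi(z)=J_z(1)$. By (\ref{tr}), the conditional mean increment of $N$ is $F_z(N/n)+O((1+d)/n)$. The inequalities of Azuma and Gronwall give
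\begin{equation}\label{az}
\PP_m\big(\max_v|N(v)-nJ_z(v/n)|\ge u\big)\le Ce^{-cu^2/n}.
\end{equation}
So only small neighbourhoods of the fixed points of $\psi$ contribute more than $o(1)$ to (\ref{sum}).

For $i=1,2$ we have $\psi_i=\ell^{-1}\ln(1+\ell e^{-bz_i})$, whose only fixed point is $s$. If $z_1=z_2=s$, then $J_1'=J_2'=p$ and $1-e^{-\ell\psi_3}=\ell e^{bz_3}h(s)$. Thus the fixed points are $z^*=(s,s,\tau)$ and $(s,s,s)$. The matrix ${\rm Id}-\psi'(z^*)$ is triangular, with the diagonal entries
\begin{equation}\label{det}
1+be^{-as}=e^{bs}\Delta(-s)\quad\mbox{(twice)},\qquad 1-b(e^{\ell\tau}-1)/\ell=e^{-b\tau}\Delta(\tau)>0 .
\end{equation}

{\bf Step 3: the point $z^*$.} The error $\xi(v)=N(v)-nJ_z(v/n)$ satisfies
\[ \xi(v+1)=\big({\rm Id}+n^{-1}F_z'(J_z(v/n))\big)\xi(v)+\zeta_v+O\big((1+d)/n+|\xi(v)|^2/n^2\big), \]
where the $\zeta_v$ are bounded martingale differences. By (\ref{az}), the sum of the remainders is bounded in probability. So, up to such a term, $\xi(n)$ is a sum of the $\zeta_v$ with deterministic matrix coefficients. As $z\to z^*$, these coefficients and the conditional covariances of the $\zeta_v$ approach fixed continuous functions of $v/n$. By the martingale central limit theorem \cite{hh}, $\xi(n)/\sqrt n$ converges to a Gaussian law that does not depend on how $z$ approaches $z^*$.

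We pass to point probabilities by splitting off independent summands, an idea used in \cite{pp}. Except with probability $e^{-cn}$, the graph $H$ has at least $\lfloor c'n\rfloor$ isolated vertices, for a constant $c'>0$. Let $U$ be the contribution to $N(n)$ of the first $\lfloor c'n\rfloor$ of them. An isolated vertex is taken iff it is available, and it affects no other vertex. Up to the exceptional event, therefore, $N(n)=U+N'$, where $U$ is independent of $N'$ and is determined by a multinomial vector.

Near $z^*$ all four patterns of marks have probabilities bounded away from zero. By Stirling's formula, $U$ satisfies a uniform local limit theorem, and $\PP(U=y)\le Cn^{-3/2}e^{-c|y-\EE U|^2/n}$. The vector $(N'-n\psi(z)+\EE U)/\sqrt n$ has Gaussian tail bounds by (\ref{az}). It converges in law as $z\to z^*$, since its characteristic function is a quotient of two convergent ones. Convolution gives
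\begin{align}
\PP_m(N(n)=m)&\le Cn^{-3/2}e^{-c|m-n\psi(z)|^2/n}+e^{-cn}&&\mbox{near }z^*,\label{ub}\\
n^{3/2}\,\PP_m(N(n)=m)&=\varphi\big((m-n\psi(z))/\sqrt n\big)+o(1)&&\mbox{as }z\to z^*,\label{llt}
\end{align}
where $\varphi$ is a fixed continuous probability density.

Substitute $m=nz^*+\sqrt n\,y$. By (\ref{ub}), (\ref{llt}) and dominated convergence, the sum of $\PP_m(N(n)=m)$ over a small neighbourhood of $z^*$ tends to
\[ \int_{\mathbb R^3}\varphi\big(({\rm Id}-\psi'(z^*))y\big)\,dy=1/\det({\rm Id}-\psi'(z^*)). \]
The factor $(1-\beta)^{-\bar m}$ tends to $e^{b(2s-\tau)}$. By (\ref{det}), the contribution to (\ref{sum}) tends to $\nu^2/\Delta(\tau)$.

The same argument applies to run 1 alone, near $z_1=s$, with $n^{1/2}$ in place of $n^{3/2}$. It gives $\EE X_S\to e^{bs}/(1+be^{-as})=\nu$.

{\bf Step 4: the point $(s,s,s)$.} Let $|z-(s,s,s)|\le\eps$, where $\eps$ is small and fixed. Put $g=m_1+m_2-2m_3$ and $G(v)=N_1(v)+N_2(v)-2N_3(v)$. Call the process {\em regular} as long as $|\xi|\le\eps n$. By (\ref{tr}), a vertex is taken by run 1 only with probability
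\[ \omega_1\rho^{N_1}\big(1-(1-\tfrac{d'}n)(1-\beta)^{m_2-m_3}\rho^{N_2-N_3}\big), \]
and symmetrically for run 2. Put $\Psi_v=G(v)+(bg+2d')/\ell$. While the process is regular, $\Psi$ therefore increases by one at vertex $v$ with probability at least $\gamma_v\Psi_{v-1}$, where $\gamma_v=(1-C\eps)\ell p(v/n)/n$.

Define $\theta_n=\eps$ and $\theta_{v-1}=\theta_v+\gamma_v(1-e^{-\theta_v})$. Then $\theta_0=\eps e^{\ell s}(1+O(\eps))$. The process $e^{-\theta_v\Psi_v}$, set to zero once regularity fails, is a supermartingale. Markov's inequality and (\ref{az}) give
\begin{equation}\label{gap}
\PP_m(G(n)\le g)\le\exp\Big(\frac{\theta_n(ag+2d')-\theta_0(bg+2d')}\ell\Big)+Ce^{-cn}\le e^{-c(g+d')}+Ce^{-cn}.
\end{equation}
The last inequality holds for small $\eps$, because $s>z_0$ means $be^{\ell s}>a$.

Now reveal $H$, the set of isolated vertices whose two marks agree, and the marks of all other vertices. This information $\mathcal F$ determines $G(n)$. Except with probability $e^{-cn}$, it leaves in $N_1(n)$ a binomial summand of variance at least $cn$. Then $\PP(N_1(n)=m_1\mid\mathcal F)\le Cn^{-1/2}$. By the Cauchy--Schwarz inequality,
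\[ \PP_m(N(n)=m)^2\le\PP_m(G(n)\le g)\,\big(Cn^{-1/2}\,\PP_m(N_1(n)=m_1)+e^{-cn}\big). \]
Together with (\ref{gap}) and the one-run version of (\ref{ub}), this yields
\[ \PP_m(N(n)=m)\le Cn^{-1/2}e^{-c(m_1-ns)^2/n}e^{-c(g+d')}+Ce^{-cn}. \]
At most $g+1$ types have given values of $m_1$ and $g$. So the contribution to (\ref{sum}) is at most $Ce^{-cd'}+o(1)$. This proves (b).

{\bf Step 5: prescribed vertices.} For (a), use one run and prescribe its decisions on $I\cup B$ according to $\sigma$. As in Step 1, the required expectation is
\[ (1+o(1))\sum_{m_1}(1-\beta)^{-m_1}\,\EE_{m_1}\Big[\mathbf 1_{N_1(n)=m_1}\prod_{w\in B}\pi_w\Big], \]
where $\pi_w$ is the probability that (\ref{tr}) assigns to the decision prescribed at $w$. The prescriptions change the total drift by $O(1)$, so Steps 2 and 3 are unaffected. Only $|m_1-ns|\le n^{2/3}$ matters. There, by (\ref{az}), $\pi_w$ is within $o(1)$ of $p(w/n)$ or $1-p(w/n)$, as appropriate, except with probability $Ce^{-cn^{1/3}}$. This proves (a). $\Box$
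\end{proof}

\begin{lm}\label{bias}
Let $s>z_0$ and $R\ge1$. Under the law with density $X_S/\EE X_S$, the directed cycles of $D^*$ of length at most $L$, with their trees up to depth $R$, converge to the Poisson process whose intensity is the original one multiplied by $Z_R$. This limit has density $W_{L,R}$ with respect to the original limit.
\end{lm}
\begin{proof}
Fix finitely many disjoint cycles with trees, on specified vertices. Let $I$ consist of their vertices of depth less than $R$, and $B$ of those of depth $R$. Their occurrence specifies exactly the arcs entering $I$. So it is independent of the kernel conditions outside $I$. The same is true of the event $S\cap I=\emptyset$, which holds w.h.p.

By Lemma \ref{mom}(a), the conditional expectation of $X_S/\nu$ is, up to $o(1)$, the expected number of solutions of the kernel conditions on $I$, when each $w\in B$ is chosen independently with probability $p(w/n)$. These choices determine the trees. A cycle vertex $v$ then has no chosen outside attacker with probability $q_R(v)$, independently of the others. If some vertex of a cycle has such an attacker, the cycle has exactly one solution. Otherwise it has two if it is even and none if it is odd. So the conditional expectation is $\prod_\Gamma Z_R(\Gamma)+o(1)$.

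Lemma \ref{mom}(a) also bounds the conditional expectation of $X_S$ given the arcs entering any bounded set. So the new law multiplies the expected number of copies of any fixed subgraph by at most a constant. Consequently, overlapping configurations are negligible, and the total size of the cycles and their trees is bounded in probability. The method of moments gives the convergence. The last claim is the formula for the density of one finite Poisson process with respect to another. $\Box$
\end{proof}

\begin{pr}\label{glob}
Let $s\ne z_0$ and $\delta,\eps>0$. There are $d$ and $M$ such that, for all large $L$ and all $R$ large in terms of $L$,
\[ \limsup_n\PP\big(W_{L,R}(D)\ge\delta\mbox{ and none of }D-S_1,\dots,D-S_M\mbox{ has a kernel}\big)\le\eps . \]
If $s<z_0$, one can take $d=0$.
\end{pr}
\begin{proof}
It is enough to prove this for $D^*$, since $D$ is $D^*$ conditioned on an event of probability bounded away from zero.

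{\bf Case 1: $s>z_0$.} Put $Y=(M\nu)^{-1}\sum_iX_{S_i}$ and $\eps'=\eps\delta^2/2$. By Lemma \ref{mom}(b), we can choose $d$ and then $M$ so that $\limsup\EE Y^2\le1/\Delta(\tau)+\eps'$.

Write $\EE_\infty$ for expectation in the Poisson limit, and $W$ for $W_{L,R}$. By (\ref{wm}) and Lemmas \ref{tree} and \ref{euler}, $\EE_\infty W^2>1/\Delta(\tau)-\eps'$ for large $L$ and $R$. The same holds for $\tilde W=\min(W,w_0)$, if $w_0\ge\delta$ is large. Lemma \ref{bias} gives $\EE Y\tilde W\to\EE_\infty W\tilde W\ge\EE_\infty\tilde W^2$. Hence
\[ \limsup\EE(Y-\tilde W)^2\le\limsup\EE Y^2-\EE_\infty\tilde W^2\le2\eps' . \]
On the event in question $Y=0$ and $\tilde W\ge\delta$. Markov's inequality finishes this case.

{\bf Case 2: $s<z_0$.} Choose $\eps_1>0$ with $\theta=(s+\eps_1)/z_0<1$, and put $f=p+\eps_1$. By Lemma \ref{tree}(b), an exploration of bounded size shows that a root of rank $x$ is rejected, with probability at least $1-p(x)-\eps_1/2$. The size bound can be chosen independently of $x$, because $\kappa$ is bounded.

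Condition on the arcs of a directed path or cycle with $k\le\ln^2n$ vertices. Explore the trees of its vertices in turn. Abandon an exploration when it exceeds the size bound, or meets the path, the cycle, or a vertex seen before. Only $O(k)$ vertices are seen, and each exploration examines arcs not examined before. So, whatever the earlier results, the exploration at $v$ shows that $v$ is rejected with probability at least $1-f(v/n)$. The probability that no vertex is rejected is at most $\prod_vf(v/n)$.

The positive function $w(x)=\exp(\ell\theta^{-1}\int_0^xf)$ has $w(1)=a/b$, and so $T(fw)=\theta w$. The corresponding Riemann sums converge uniformly. Thus, for a fixed $\theta_1\in(\theta,1)$, the expected number of paths with $k$ vertices, none rejected, is at most $Cn\theta_1^k$. For cycles the bound is $C\theta_1^k$, because of the closing arc. The bound for paths with $k=\lfloor\ln^2n\rfloor$ deals with all longer cycles. So, with probability at least $1-C\theta_1^L-o(1)$, every directed cycle longer than $L$ has a rejected vertex.

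For large $R$, with probability at least $1-\eps/2$, every vertex on a directed cycle of length at most $L$ is accepted or rejected in its own tree at stage $R$. If also $W_{L,R}>0$, each such odd cycle has a vertex with $q_R<1$, and this vertex is rejected. So the undecided part has no odd directed cycle. Richardson's theorem gives a kernel. $\Box$
\end{proof}

\section{Preferred answer sets}

Proposition \ref{glob} deletes rules, whereas Principle III asks for an answer set of the given program. We show first that the deletion can be bought for one overruled rule.

\begin{df}[Switch]
A {\em switch of degree} $k$ is a conflict $\{i,j\}$, $i<j$, such that the only other attacks involving $i$ or $j$ are $k$ one-way attacks by $j$. The attacked rules are its {\em targets}. $\Box$
\end{df}

If the preference is respected, $i$ is applied and the switch has no effect on the other rules. If $i$ is overruled, the targets are defeated.

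\begin{lm}\label{switch}
For fixed $d$ and $M$, uniformly in $K$,
\[ \PP\big(V(P_{n+2M})\le K+1\big)\ge\PP\big(\min_{i\le M}V(P_n-S_i)\le K\big)-o(1). \]
\end{lm}
\begin{proof}
The sizes of the $S_i$ are bounded in probability, so we may condition on fixed sizes $k_1,\dots,k_M$. The number of switches of a fixed degree has mean $\Theta(n)$ and variance $O(n)$. Let $Q$ count the $M$-tuples of distinct switches of $P_{n+2M}$ with degrees $k_1,\dots,k_M$. Then $Q/\EE Q\to1$ in mean.

Condition on a specified tuple being counted by $Q$. The other $n$ rules form a random program $P'$ whose law is within $o(1)$ of that of $P_n$ in total variation. The target sets are independent uniform subsets of $P'$ of the given sizes. Call the tuple {\em good} if deleting one of the target sets from $P'$ leaves a program of price at most $K$.

In that case take a cheapest answer set of this program. Add the less preferred rule of the corresponding switch and the more preferred rules of the other switches. The result is an answer set of $P_{n+2M}$. It overrules just one more rule, since the targets are defeated by one-way attacks.

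So the number of good tuples is at most $Q\cdot\mathbf 1_{V\le K+1}$. Take expectations and divide by $\EE Q$. $\Box$
\end{proof}

Next we repair the short cycles. Call an odd directed cycle {\em fatal} if it consists of one-way attacks and each of its vertices is forced in within its own tree. By induction, no answer set contains an outside attacker of a fatal cycle. So a program with a fatal cycle is incoherent.

In the Poisson limit the number of fatal cycles has mean $\sum_{k\ge3,\,k\,{\rm odd}}(\mu\iota)^k/k$, which is finite by Lemma \ref{repair}. Let $\pi>0$ be the probability that there is none. Letting the bounds on length and depth grow, we get
\begin{equation}\label{coh}
\limsup_n\PP(P_n\mbox{ is coherent})\le\pi .
\end{equation}
Notice that $\pi$ does not depend on $\eta$.

\begin{pr}\label{fix}
Let $s\ne z_0$ and $\eps>0$. There are $K,d,M$ such that the following holds with probability at least $\pi-4\eps-o(1)$. For some $D'$ obtained from $D$ by reversing at most $K$ conflicts, one of $D'-S_1,\dots,D'-S_M$ has a kernel.
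\end{pr}
\begin{proof}
Since $\tau<z_0$, the series $\sum c_k\tau^k/k$ converges. By (\ref{wm}) and Chebyshev's inequality, we can fix $L$ with the following property. For all $L'>L$ and all $R$, the product of the factors of $W_{L',R}$ with $L<k\le L'$ exceeds $1/2$ with limit probability at least $1-\eps$.

Consider the Poisson limit, and suppose that no cycle is fatal. Treat each odd cycle of length at most $L$ as follows. If it contains a conflict, reverse that conflict, so that the cycle is no longer directed. Otherwise one of its vertices is not forced in, and Lemma \ref{repair} makes $q<1$ there. Afterwards $Z_R$ has a positive limit, as $R\to\infty$, for each remaining cycle of length at most $L$.

Hence there are $K$, $R_1$ and $\delta>0$ such that, with probability at least $\pi-\eps$, at most $K$ reversals within distance $R_1$ of these cycles give $W_{L,R}>2\delta$ for all $R\ge R_1$. For fixed $R$, the existence of such reversals is an open condition on neighbourhoods of bounded depth, so it transfers to $P_n$. W.h.p.\ the reversals are far from all other cycles of length at most $L'$. So, for all fixed $L'>L$ and $R\ge R_1$, with probability at least $\pi-2\eps-o(1)$ we obtain a resolution $D'$ with $W_{L',R}(D')\ge\delta$.

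The digraph $D'$ is not distributed as $D$, so we have to compare them. Call an edge {\em near} if it lies within distance $R_1$ of an undirected cycle of length at most $L$. Reversals do not change the set of near edges. Choose $K_1$, independently of $L'$ and $R$, such that there are at most $K_1$ near edges with probability at least $1-\eps$.

Call a digraph {\em bad}, given $S_1,\dots,S_M$, if it satisfies the event of Proposition \ref{glob} for $L',R,\delta$. A digraph with at most $K_1$ near edges arises from at most $2^{K_1}$ digraphs by reversing near edges. Each of these is at most $(a/b)^{K_1}$ times as probable as the digraph itself. Therefore
\[ \PP(\mbox{reversing some near edges makes $D$ bad})\le\eps+(2a/b)^{K_1}\,\PP(D\mbox{ is bad}). \]
By Proposition \ref{glob}, we can now choose $d,M,L',R$ so that the last term is at most $\eps+o(1)$. $\Box$
\end{proof}

We are ready for the main result.

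\begin{te}\label{main}
Let $\lambda,\mu>0$. The probability that $P_n$ is coherent is bounded away from zero, and the following holds.
\begin{enumerate}
\item[(a)] If $(\lambda+\mu)^\mu\ne\mu^{\lambda+\mu}$, then for every $\eps>0$ there is a constant $K$ such that, for all large $n$,
\[ \PP\big(V(P_n)\le K\mid P_n\mbox{ is coherent}\big)\ge1-\eps . \]
\item[(b)] If $(\lambda+\mu)^\mu=\mu^{\lambda+\mu}$, then, given that $P_n$ is coherent, $V(P_n)\to\infty$ and $V(P_n)/n\to0$ in probability.
\item[(c)] There is $c>0$ such that $V_{\rm pre}(P_n)\ge cn$ w.h.p.
\end{enumerate}
\end{te}
\begin{proof}
(a) Take $\eta=0$, so that $D$ is canonical and $s\ne z_0$. Propositions \ref{rev} and \ref{fix} and Lemma \ref{switch} give $\liminf\PP(V(P_n)\le K+1)\ge\pi-4\eps$. A program of finite price is coherent, and $\eps$ is arbitrary. By (\ref{coh}), the probability of coherence tends to $\pi>0$, and (a) follows.

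(b) The function $\eta\mapsto b\ln a-a\ln b$ is analytic on $(-\mu,\lambda+\mu)$ and unbounded, so its zeros are isolated. Thus $s\ne z_0$ for all small $\eta>0$. W.h.p.\ $D$ differs from the canonical resolution in at most $\eta n$ conflicts. The argument of (a) gives $\liminf\PP(V(P_n)\le2\eta n)\ge\pi$. By (\ref{coh}), the probability of coherence again tends to $\pi$, and $V(P_n)/n\to0$ given coherence.

Now take $\eta=0$. Call an odd directed cycle {\em exposed} if each of its vertices is accepted in its own tree at stage $R$. If no conflict at a vertex within distance $R$ is reversed, all outside attackers of the cycle stay rejected, and there is no kernel. Short cycles are w.h.p.\ far apart. So $V(P_n)$ is w.h.p.\ at least the number of exposed cycles of length at most $L$. This number is asymptotically Poisson. By Lemma \ref{tree}(b), its mean tends to $\Lambda(s)$ as $R$ and then $L$ grow. Here $s=z_0$, so $\Lambda(s)=\infty$.

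(c) W.h.p.\ linearly many components consist of two rules $i<j$ and a one-way attack of $j$ on $i$. Each of them contributes one to $V_{\rm pre}$. $\Box$
\end{proof}

The next theorem concerns the two smallest prices. Recall that price 0 means that \v{S}imko's semantics for direct conflicts selects an answer set.

\begin{te}\label{one}
Let $\lambda,\mu>0$, $a=\lambda+\mu$ and $b=\mu$.
\begin{enumerate}
\item[(a)] If $a^b>b^a$, then $\PP(V(P_n)=0)\to\sqrt{\Delta(s)/\Delta(-s)}$.
\item[(b)] If $a^b<b^a$, then
\[ \limsup_n\PP(V(P_n)=0)\le\frac{e^{-abs^2/2}}{\Delta(-s)},\qquad\liminf_n\PP(V(P_n)\le1)\ge\sqrt{\frac{\Delta(\tau)}{\Delta(-\tau)}}. \]
\item[(c)] For every fixed $\lambda$, $\ \lim_{\mu\to\infty}\liminf_n\PP(V(P_n)=1)=1$.
\end{enumerate}
\end{te}
\begin{proof}
Take $\eta=0$. Since $\PP(q=1)\le\EE q^2$, the number of odd cycles with $q=1$ at all vertices has mean at most $\Lambda(\tau)$ in the Poisson limit. If there is no such cycle, the proof of Proposition \ref{fix} needs no reversals. So that proposition holds with $K=0$ and $e^{-\Lambda(\tau)}$ in place of $\pi$.

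(a) Here $\tau=s$ and $d=0$, so $\liminf\PP(V=0)\ge e^{-\Lambda(s)}$. The count of exposed cycles in the previous proof gives the matching upper bound. Apply Lemma \ref{euler}.

(b) Lemma \ref{switch} gives the second inequality. For the first, apply Lemma \ref{bias} with $d=0$ and $L=2$. Since $c_2=ab$, the probability of having no 2-cycle tends to $e^{-ab(1+s^2)/2}$ under the law of that lemma. So the expected number of kernels of $D$ tends to $\nu e^{-abs^2/2}$.

(c) For $\mu>e$ we are in case (b). The equation for $s$ gives $se^{as}\ge1$. Hence $as\to\infty$ as $\mu\to\infty$, and also $bs\to\infty$. By (\ref{det}), $1/\Delta(-s)\le e^{bs}$, so the first bound in (b) tends to 0.

Further, $\tau e^{-a\tau}\le h(\tau)=h(s)\le se^{-bs}$ and $a\tau\le a/b$. So $a\tau\le e^{a/b}ase^{-bs}\to0$. Since $c_k\le a^k$, we get $\Lambda(\tau)\to0$, and the second bound tends to 1. $\Box$
\end{proof}

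\section{Principles}

We return to the principles of \cite{ss}. In our programs an answer set can be identified with its set of generating rules. An answer set $A_1$ {\em attacks} an answer set $A_2$ iff a rule of $A_1$ attacks a less preferred rule of $A_2$. An answer set is {\em warranted} iff no answer set attacks it. The principles accepted in \cite{ss} then read as follows.

{\bf Principle I} Let $A_1$ arise from $A_2$ by exchanging one rule for a more preferred rule, and let both be answer sets. If a warranted answer set attacks $A_2$, then $A_2$ is not preferred. $\Box$

{\bf Principle III} A coherent program has a preferred answer set. $\Box$

{\bf Principle IV} A warranted answer set is preferred. $\Box$

The condition on a warranted attacker makes Principle I weaker than the principle of the same name in \cite{be}. We use only the weaker version.

\begin{df}[Cheapest selection]
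The {\em cheapest selection} chooses the warranted answer sets, if there are any. Otherwise it chooses the answer sets that overrule the fewest rules. $\Box$
\end{df}

We compare it with the {\em lexicographic selection} (cf.\ \cite{rin}), which also satisfies Principle III. Of two answer sets, it prefers the one containing the most preferred rule on which they differ.

\begin{te}\label{princ}
On programs of the form considered here, the cheapest selection satisfies Principles I, III and IV. Let $\lambda,\mu>0$, and condition on the coherence of $P_n$. Then w.h.p.\ each answer set chosen by the cheapest selection overrules exactly $V(P_n)$ rules, whereas the lexicographic selection overrules at least $cn$ rules, for some $c>0$.
\end{te}
\begin{proof}
Principles III and IV hold by definition. If a warranted answer set attacks $A_2$, then only warranted answer sets are chosen, and $A_2$ is not one of them. So Principle I holds.

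W.h.p.\ some component consists of rules $i<j<k$ with the conflicts $\{i,j\}$ and $\{j,k\}$. An answer set meets it in $\{i,k\}$ or in $\{j\}$. Exchanging these two sets gives an answer set that attacks the original one. So no answer set is warranted.

W.h.p.\ linearly many components consist of rules $i<j<k$ with the conflict $\{j,k\}$ and a one-way attack of $j$ on $i$. Such a component has the answer sets $\{j\}$ and $\{i,k\}$. The lexicographic selection takes $\{i,k\}$, which overrules $j$. $\Box$
\end{proof}

\section{Conclusions}

The cost of always selecting a preferred answer set has been measured for sparse random programs with one negative rule for each atom. In this model the intuition of \cite{ss} is confirmed in a strong form. Under the prescriptive reading, Principle III requires linearly many exceptions. Under the descriptive reading the number is bounded in probability, apart from one curve of densities, where it is still sublinear.

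The descriptive reading alone does not secure Principle III. For fixed $\lambda$ and large $\mu$, almost all large programs are coherent and have no answer set that respects every conflict. A single exception is then enough.

Several questions remain open. We have not determined the order of growth on the exceptional curve. For $a^b<b^a$ the proof gives no efficient way to find a cheap answer set. Finally, we have not treated positive bodies, indirect conflicts, or preferences that depend on the bodies of the rules.

\begin{thebibliography}{99}
\bibitem{ab} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. {\em Ann. Appl. Probab.} 15, 2005.
\bibitem{bjr} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. {\em Random Structures Algorithms} 31, 2007.
\bibitem{be} G. Brewka and T. Eiter. Preferred answer sets for extended logic programs. {\em Artificial Intelligence} 109, 1999.
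\bibitem{dst} J. Delgrande, T. Schaub and H. Tompits. A framework for compiling preferences in logic programs. {\em Theory Pract. Log. Program.} 3, 2003.
\bibitem{class} J. Delgrande, T. Schaub, H. Tompits and K. Wang. A classification and survey of preference handling approaches in nonmonotonic reasoning. {\em Computational Intelligence} 20, 2004.
\bibitem{dt} Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. {\em Theoret. Comput. Sci.} 170, 1996.
\bibitem{du} P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. {\em Artificial Intelligence} 77, 1995.
\bibitem{fv} W. Fernandez de la Vega. Kernels in random graphs. {\em Discrete Math.} 82, 1990.
\bibitem{gao} Y. Gao. A random model for argumentation framework: phase transitions, empirical hardness, and heuristics. In {\em Proc. IJCAI}, 2017.
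\bibitem{hh} P. Hall and C. C. Heyde. {\em Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{hm} A. Holroyd and J. Martin. Galton--Watson games. {\em Random Structures Algorithms} 59, 2021.
\bibitem{ja} S. Janson. Random regular graphs: asymptotic distributions and contiguity. {\em Combin. Probab. Comput.} 4, 1995.
\bibitem{jlr} S. Janson, T. {\L}uczak and A. Ruci\'nski. {\em Random Graphs}. Wiley, 2000.
\bibitem{pp} M. Penrose and Y. Peres. Local central limit theorems in stochastic geometry. {\em Electron. J. Probab.} 16, 2011.
\bibitem{ri} M. Richardson. Solutions of irreflexive relations. {\em Ann. of Math.} 58, 1953.
\bibitem{rin} J. Rintanen. Lexicographic priorities in default logic. {\em Artificial Intelligence} 106, 1998.
\bibitem{rw} R. Robinson and N. Wormald. Almost all cubic graphs are Hamiltonian. {\em Random Structures Algorithms} 3, 1992.
\bibitem{sw} T. Schaub and K. Wang. A semantic framework for preference handling in answer set programming. {\em Theory Pract. Log. Program.} 3, 2003.
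\bibitem{ss} J. \v{S}efr\'anek and A. \v{S}imko. Warranted derivations of preferred answer sets. arXiv preprint, 2011.
\bibitem{si} A. \v{S}imko. A family of descriptive approaches to preferred answer sets. arXiv:1404.6781, 2014.
\bibitem{st} R. Stanley. {\em Enumerative Combinatorics}, vol. 1, 2nd ed. Cambridge University Press, 2012.
\bibitem{to} I. Tomescu. Almost all digraphs have a kernel. In {\em Random Graphs '87}. Wiley, 1990.
\bibitem{wwm} K. Wang, L. Wen and K. Mu. Random logic programs: linear model. {\em Theory Pract. Log. Program.} 15, 2015.
\end{thebibliography}

\end{document}
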